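\documentclass[11pt, oneside]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\N{\mathbb{N}}\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}\def\B{\mathbb{B}}
\def\Acal{\mathcal{A}}\def\Bcal{\mathcal{B}}\def\Ecal{\mathcal{E}}\def\Fcal{\mathcal{F}}
\def\Gcal{\mathcal{G}}\def\Hcal{\mathcal{H}}\def\Rcal{\mathcal{R}}\def\Tcal{\mathcal{T}}
\def\Vcal{\mathcal{V}}\def\Wcal{\mathcal{W}}\def\Ycal{\mathcal{Y}}
\def\Lip{\textnormal{Lip}}\def\eps{\varepsilon}

\title{\bf Optimal Covariate-Based Intensity Estimation from Aggregated and Displaced Point Patterns}
\author{Claude}
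\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the nonparametric recovery of the intensity of a covariate-driven point process whose locations are not observed, but are passed through a reporting mechanism such as aggregation over areal units or random displacement. For stationary Gaussian covariates, we determine the minimax risk up to constants, simultaneously for all mechanisms and all observation windows. The risk depends on the mechanism only through the probability that two locations giving rise to the same report are close, and the problem is never more than mildly ill-posed. We show that rescaled Gaussian priors, including Mat\'ern processes, attain the optimal rate, and that a hierarchical version adapts to the smoothness with no logarithmic loss. For displaced points, the optimal polynomial rate remains attainable when the law of the errors is unknown.
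\end{abstract}

\bigskip

\noindent\textbf{Keywords.} Cox process; disaggregation; Gaussian prior; geomasking; minimax rate; statistical inverse problem

\tableofcontents

\section{Introduction}\label{Sec:Intro}

Point patterns are often collected to learn how the occurrence of events responds to the environment. The usual model takes the intensity at a location $x\in\R^D$ to be $\rho(Z(x))$, where $Z$ is an observed field of $d$ covariates and $\rho$ is unknown. Kernel estimators of $\rho$ were studied in \cite{G08,BCST12}, and the first posterior contraction rates are due to Giordano et al.~\cite{GKR23}. Dolmeta and Giordano \cite{DG25} then proved that rescaled Gaussian priors recover a $\beta$-smooth $\rho$ from a window of volume $n$ at the optimal rate $n^{-\beta/(2\beta+d)}$. See \cite{DG25b,DG26} for replicated observations, other priors and implementation.

All these results use the value of the covariates at each event, and hence its exact position. In many applications this is unavailable. Disease cases are released as counts over administrative units, confidential coordinates are deliberately perturbed, and animal sightings are recorded with error; see the review \cite{GIK23}. Ignoring this biases the estimated covariate effect, e.g.~\cite{WS06}, and there is a large methodological literature on likelihood-based remedies, e.g.~\cite{NLA20,VDL26,CSG26}. In particular, Law et al.~\cite{LSC18} place a Gaussian process prior on the function of the covariates and fit it to areal counts of malaria cases.

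Much less is known about what such data can reveal. Without covariates, an intensity is not identified by areal counts, while recovering it from displaced points \cite{C08} is a deconvolution problem. Gaussian errors then lead to logarithmic rates, cf.~\cite{F91}, and an unknown error law calls for side information such as an auxiliary sample \cite{K19}. For kernel methods with independent `bags' of covariates, learning rates are given in \cite{SSPG16,CBS21}, under source and eigenvalue conditions that are postulated rather than derived from a spatial model. To our knowledge, neither minimax rates nor posterior contraction rates for $\rho$ have been obtained from aggregated or displaced point patterns.

In this paper, we solve the minimax problem for an \emph{arbitrary} reporting mechanism, with Gaussian covariates of the type considered in \cite{GKR23,DG25}. Theorem \ref{Theo:Minimax} gives matching non-asymptotic upper and lower bounds in terms of a single explicit function of the mechanism, cf.~\eqref{Eq:Q}. For instance, for counts over $m$ units of comparable size and covariates with roughness index $\tau\in(0,1]$, the minimax rate is
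$$
	n^{-\beta/(2\beta+d)}+m^{-\beta/(2\beta+d+D/\tau)}.
$$
The same formula holds for Gaussian displacements of scale $\sigma$, with $m=n/\sigma^D$. Theorem \ref{Theo:Posterior} shows that the priors of \cite{DG25}, with a rescaling dictated by the mechanism, attain the optimal rate. For Lipschitz link functions, it also provides an adaptive version of these priors, as asked for in \cite[Section 3]{DG25}. Lastly, Theorem \ref{Theo:Blind} shows that the law of the displacements need not be known.

The proofs start from the observation that, on averaging over the covariates, the information operators of all mechanisms are diagonal in one and the same Hermite basis, with eigenvalues that can decay at most polynomially. Hermite expansions are a classical tool for functionals of Gaussian fields \cite{BM83}, and our eigenvalue bounds use Esseen's Fourier method for concentration functions \cite{E68}. To pass from the averaged to the realised information, we use Gaussian concentration together with the gradient bounds provided by rescaling. This idea comes from \cite{GKR23,DG25}, where it is applied to spatial averages. The remaining open questions are collected in Section \ref{Sec:Discussion}.

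\section{Minimax and posterior contraction rates for coarsened point patterns}

\subsection{Observation model}\label{Sec:ObsModel}

Let $\Wcal_n\subset\R^D$ be a compact window of volume $n$, and let $Z=(Z(x),\ x\in\R^D)$ be a random field with values in $[0,1]^d$, whose restriction to $\Wcal_n$ is denoted by $Z^{(n)}$. Given $Z$, the events form a Poisson process on $\Wcal_n$ with intensity $\rho(Z(x))$, for a bounded $\rho:[0,1]^d\to[0,\infty)$.

A \emph{reporting mechanism} is a (non-random) Markov kernel $K_n$ from $\Wcal_n$ to a standard Borel space $\Ycal_n$. An event at $x$ produces, independently of everything else, a report with law $K_n(x,\cdot)$. We observe $Z^{(n)}$ and the point process $Y^{(n)}$ of the reports, and wish to estimate $\rho$. The report may be $x$ itself, as in \cite{GKR23,DG25}, the cell of a partition containing $x$, or a noisy version of $x$. It may also be a single coordinate of $x$, or any mixture of these that varies across the window. Except in Theorem \ref{Theo:Blind}, $K_n$ is known.

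Let $X$ be uniform on $\Wcal_n$ and $Y|X\sim K_n(X,\cdot)$. Write $\nu_n$ for $n$ times the law of $Y$, and set $T_ng(y):=E[g(X)|Y=y]$. By the marking and mapping theorems, given $Z$, the process $Y^{(n)}$ is Poisson with intensity $\lambda_\rho:=T_n[\rho\circ Z]$ with respect to $\nu_n$. Up to an additive constant, the log-likelihood is therefore
$$
	l_n(\rho):=\int_{\Ycal_n}\log\lambda_\rho\,dY^{(n)}-\int_{\Wcal_n}\rho(Z(x))dx.
$$
We denote by $P^{(n)}_\rho$ the law of $(Y^{(n)},Z^{(n)})$, and by $E^{(n)}_\rho$ the corresponding expectation.

Now let $X'$ be a second draw from the law of $X$ given $Y$, conditionally independent of $X$. The \emph{resolution function} of the mechanism is
\begin{equation}\label{Eq:Q}
	Q_n(t):=n\Pr(|X-X'|\le t),\qquad t>0.
\end{equation}
Thus $Q_n(t)/n$ is the chance that a location guessed from its report falls within distance $t$ of the true one. For exact locations, $Q_n\equiv n$.

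\subsection{Assumptions on the covariates}

Let $\phi$ be the standard normal distribution function, and $\Phi(u):=(\phi(u_1),\dots,\phi(u_d))$. We write $\lesssim$ and $\simeq$ for one- and two-sided inequalities up to positive constants.

\begin{condition}\label{Cond:Cov}
We have $Z=\Phi\circ\tilde Z$, where the components of $\tilde Z$ are independent, continuous, centred and stationary Gaussian fields with unit variance. For some $D'>D$ and $\tau\in(0,1]$, their covariance functions $r_1,\dots,r_d$ satisfy
$$
	|r_j(x)|\lesssim(1+|x|)^{-D'},\qquad \int_{\R^D}r_j(x)dx>0,\qquad
	1-r_j(x)\simeq|x|^{2\tau}\quad\text{for }|x|\le1.
$$
\end{condition}

The first requirement is a quantitative form of the integrability assumed in \cite{DG25}. The second says that the spectral densities do not vanish at the origin, and holds whenever $r_j\ge0$. The third fixes the local roughness, which plays no role for exact locations. Examples are the powered exponential covariances $e^{-|x|^{2\tau}}$, and the Mat\'ern covariances of smoothness $\nu\neq1$, for which $\tau=\min(\nu,1)$.

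The covariates vary by an amount $h$ over distances of order $h^{1/\tau}$. We will see that $Q_n(h^{1/\tau})$ acts as the sample size available for features of $\rho$ of width $h$. Accordingly, for $\beta>0$, set
\begin{equation}\label{Eq:Rate}
	h_{n,\beta}:=\min\Big\{1,\ \inf\big\{h>0:\ h^{2\beta+d}\,Q_n(h^{1/\tau})\ge1\big\}\Big\},
	\qquad \eps_{n,\beta}:=h_{n,\beta}^{\beta}.
\end{equation}

\subsection{Prior specification}

We use the base priors of \cite{DG25}, allowing their regularity to range over an interval.

\begin{condition}\label{Cond:Prior}
Let $1+d/2<\underline\alpha\le\bar\alpha<\infty$. For each $\alpha\in[\underline\alpha,\bar\alpha]$, let $\tilde\Pi_\alpha$ be a centred Gaussian measure on $C([0,1]^d)$ whose reproducing kernel Hilbert space (RKHS) $\Hcal_\alpha$ is the Sobolev space $H^\alpha([0,1]^d)$, with $\|\cdot\|_{\Hcal_\alpha}\simeq\|\cdot\|_{H^\alpha}$ uniformly in $\alpha$. Let the link $\eta:\R\to(0,\infty)$ be twice continuously differentiable, with $\eta'>0$.
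\end{condition}

Mat\'ern processes and Gaussian wavelet series are the main examples. The bound $\alpha>1+d/2$ is the one under which they have $C^1$ sample paths, as also required in \cite{DG25}. On the grid $\Acal_n:=\{\underline\alpha+j/\log n,\ j=0,1,\dots\}\cap[\underline\alpha,\bar\alpha]$, consider the weights $\pi_n(\alpha)\propto\exp(-h_{n,\alpha}^{-d})$, which are of the type used in \cite{LvdV07}. The prior $\Pi_n$ is the law of $\eta\circ W$, where
\begin{equation}\label{Eq:Prior}
	W:=h_{n,\alpha}^{d/2}\,\tilde W,\qquad \tilde W|\alpha\sim\tilde\Pi_\alpha,\qquad\alpha\sim\pi_n.
\end{equation}
It depends on the law of the covariates only through $\tau$. If $\underline\alpha=\bar\alpha$, then $W$ is Gaussian. If moreover the locations are exact, then $h_{n,\alpha}^{d/2}=n^{-d/(4\alpha+2d)}$, which is the rescaling of \cite{DG25}.

\subsection{Main results}

Let $\Rcal_\beta(L):=\{\rho\ge0:\|\rho\|_{C^\beta}\le L\}$ be a H\"older ball of intensities on $[0,1]^d$.

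\begin{theorem}\label{Theo:Minimax}
Let $Z$ satisfy Condition \ref{Cond:Cov}, and let $\beta\ge1$ and $L>0$. There exist $c,C>0$, depending only on $\beta$, $L$ and the law of $Z$, such that for every window $\Wcal_n$ and every reporting mechanism $K_n$,
$$
	c\,\eps_{n,\beta}
	\le\inf_{\hat\rho}\sup_{\rho\in\Rcal_\beta(L)}E^{(n)}_\rho\|\hat\rho-\rho\|_{L^1}
	\le\inf_{\hat\rho}\sup_{\rho\in\Rcal_\beta(L)}E^{(n)}_\rho\|\hat\rho-\rho\|_{L^2}
	\le C\,\eps_{n,\beta},
$$
where the infima are over all estimators based on $(Y^{(n)},Z^{(n)})$. The lower bound holds for all $\beta>0$.
\end{theorem}

Every resolution function satisfies $t^DQ_n(1)\lesssim Q_n(t)\le Q_n(1)$ for $t\le1$, cf.~Lemma \ref{Lem:Doubling}. Hence
\begin{equation}\label{Eq:Range}
	\min\big\{1,Q_n(1)^{-\beta/(2\beta+d)}\big\}\le\eps_{n,\beta}\lesssim Q_n(1)^{-\beta/(2\beta+d+D/\tau)}.
\end{equation}
Uniformly consistent estimation is thus possible if and only if $Q_n(1)\to\infty$, and the rate is then polynomial in $Q_n(1)$, however smooth the kernel $K_n$ may be. The two main examples are as follows.

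\begin{corollary}\label{Cor:Examples}
Let $\Wcal_n$ be a cube of volume $n$. In both cases below, as $n\to\infty$,
\begin{equation}\label{Eq:Explicit}
	\eps_{n,\beta}\simeq n^{-\beta/(2\beta+d)}+m_n^{-\beta/(2\beta+d+D/\tau)}.
\end{equation}
\begin{enumerate}
\item The data are the counts in the cells of a partition of $\Wcal_n$ into $m_n$ Borel sets of diameter $\lesssim(n/m_n)^{1/D}$. No partition into $m_n$ sets gives a faster rate.
\item An event at $x$ is reported at $x+\sigma_nU$, where $U$ has a fixed bounded density with finite moments of all orders, $0<\sigma_n\le n^b$ for some $b<1/D$, and $m_n:=n/\sigma_n^D$. No mechanism satisfying
\begin{equation}\label{Eq:Privacy}
	K_n(x,\cdot)\le e^{|x-x'|/\sigma_n}K_n(x',\cdot),\qquad x,x'\in\Wcal_n,
\end{equation}
gives a faster rate.
\end{enumerate}
\end{corollary}

For example, take one differentiable covariate in the plane and $\beta=2$. Exact locations give the rate $n^{-2/5}$, while counts over $m\le n$ units give $m^{-2/7}$, however large the units are. In general, the exact-location rate is retained if and only if the side of the cells, or the scale $\sigma_n$, is $O(n^{-1/(\tau(2\beta+d))})$. The constraint \eqref{Eq:Privacy} is the privacy requirement of geo-indistinguishability \cite{ABCP13}. It holds for displacements with density proportional to $e^{-|u|/\sigma_n}$, which are therefore rate-optimal among all such private releases.

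We next turn to the posterior distribution $d\Pi_n(\rho|Y^{(n)},Z^{(n)})\propto e^{l_n(\rho)}d\Pi_n(\rho)$.

\begin{theorem}\label{Theo:Posterior}
Assume Conditions \ref{Cond:Cov} and \ref{Cond:Prior}, and let $(\Wcal_n,K_n)$ be any windows and mechanisms such that $Q_n(1)\ge n^b$ for some $b>0$ and all large $n$. Let $\rho_0=\eta\circ w_0$, with $w_0\in H^\beta([0,1]^d)$ for some $\beta\in[\underline\alpha,\bar\alpha]$ satisfying $\beta\ge D/(2\tau)$. Suppose that either $\underline\alpha=\bar\alpha$, or $\eta'$ is bounded. Then, for the prior \eqref{Eq:Prior} and all sufficiently large $M$, as $n\to\infty$,
$$
	E^{(n)}_{\rho_0}\Big[\Pi_n\Big(\rho:\|\rho-\rho_0\|_{L^2}>M\eps_{n,\beta}\,\Big|\,Y^{(n)},Z^{(n)}\Big)\Big]\to0.
$$
\end{theorem}

The rate is optimal, as the lower bound of Theorem \ref{Theo:Minimax} also holds when $w_0$ ranges over a ball of $H^\beta$, cf.~Section \ref{Sec:ProofMinimax}. The first case includes the exponential link, and for exact locations it gives the rate of \cite{DG25} in the stronger $L^2$-distance. The second case includes the sigmoid and softplus links, and requires no knowledge of $\beta\in[\underline\alpha,\bar\alpha]$. The condition $\beta\ge D/(2\tau)$ is automatic if $\tau=1$ and $D\le3$.

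Finally, suppose that an event at $x$ is reported at $x+U$, where the law $G$ of $U$ is only known to belong to $\Gcal_p(L):=\{G:\int|u|^pdG(u)\le L\}$. It need not be centred, symmetric or absolutely continuous. We add $G$ to the notation for the expectation.

\begin{theorem}\label{Theo:Blind}
Let $Z$ satisfy Condition \ref{Cond:Cov}, and let $\Wcal_n$ be a cube of volume $n\ge1$. Let $\beta\ge1$, $L>0$, and let $p$ be an integer with $p\ge\max\{\beta\tau,\ (\beta+D/(2\tau))D/d\}$. There exist estimators $\hat\rho_n$, not depending on $G$, such that
$$
	\sup_{G\in\Gcal_p(L)}\ \sup_{\rho\in\Rcal_\beta(L)}E^{(n)}_{\rho,G}\|\hat\rho_n-\rho\|_{L^2}
	\lesssim n^{-\beta/(2\beta+d+D/\tau)}.
$$
\end{theorem}

By Corollary \ref{Cor:Examples}, this rate cannot be improved even if $G$ is a known normal law. The contrast with classical deconvolution has a simple source. However rapidly a function $f$ oscillates, the random field $f\circ Z$ keeps a polynomial share of its energy near the spatial frequency zero, cf.~\eqref{Eq:Spectral}. At those frequencies, all the laws in $\Gcal_p(L)$ act almost as the identity.

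\section{Concluding discussion}\label{Sec:Discussion}

We have shown that the dependence of an intensity on Gaussian covariates can be recovered nonparametrically without observing where the events occurred. The resolution function \eqref{Eq:Q} determines the cost of any reporting mechanism, and Gaussian process methods incur no further loss in the rate. Since $Q_n$ can be evaluated before any data are released, it can also be used to compare disclosure policies.

Some questions remain open. Our upper bounds use Lipschitz continuity, so that for $\beta<1$ only the lower bound is established. The restriction $\beta\ge D/(2\tau)$ in Theorem \ref{Theo:Posterior} is used once, to linearise the link in the prior mass estimate, and we do not know whether it is necessary. Adaptation under the exponential link is not covered. The estimator in Theorem \ref{Theo:Blind} involves a search over a large finite set, and it would be useful to obtain the same guarantee for a posterior based on a joint prior for $(\rho,G)$.

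Lastly, the exact diagonalisation relies on the covariates being Gaussian and on the mechanism being chosen independently of them. Areal units drawn along level sets of the covariates, for example, fall outside our analysis and may be more informative.

\section{Proofs}\label{Sec:Proofs}

Constants may depend on the law of $Z$ and on the fixed quantities in the statement being proved, but never on $n$, $\Wcal_n$ or $K_n$. Set
$$
	\kappa:=D/(2\tau),\qquad q(h):=Q_n(h^{1/\tau}),
$$
and fix an integer $s>\kappa$. For $f$ on $[0,1]^d$, we write $\|f\|_2$ and $\langle\cdot,\cdot\rangle$ for the $L^2$-norm and inner product, $\bar f:=\int f$ and $f^\circ:=f-\bar f$. The norm $\|f\|_\Lip$ is the sum of $\|f\|_\infty$ and the Lipschitz constant. Hats on functions and measures on $\R^D$ denote Fourier transforms.

Let $(\psi_{jl})$ be a sufficiently regular boundary-corrected orthonormal wavelet basis of $L^2([0,1]^d)$, with $O(2^{jd})$ elements at level $j$, and take $\|f\|^2_{H^\alpha}=\sum_{j,l}2^{2j\alpha}\langle f,\psi_{jl}\rangle^2$; see \cite[Section 4.3]{GN16}. For $h\in(0,1]$, let $P_h$ be the projection onto the levels $j\le J$, where $2^{-J}\simeq h$. We use the standard Bernstein inequalities
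\begin{equation}\label{Eq:Bernstein}
	\|g\|_{H^s}\lesssim h^{-s}\|g\|_2,\qquad
	\|g\|_\Lip\lesssim h^{-1}\|g\|_\infty\lesssim h^{-1-d/2}\|g\|_2,\qquad g=P_hf,
\end{equation}
and, for $g=f-P_hf$ and uniformly in $\alpha\in[\underline\alpha,\bar\alpha]$, the Jackson inequalities
\begin{equation}\label{Eq:Jackson}
	\|g\|_2\lesssim h^\beta\|f\|_{C^\beta},\qquad
	\|g\|_2+h^{d/2}\|g\|_\infty+h^{1+d/2}\|g\|_\Lip\lesssim h^\alpha\|f\|_{H^\alpha}.
\end{equation}

\subsection{The information norm}

For bounded $f$ on $[0,1]^d$, define the realised and averaged information norms
$$
	\|f\|_Z:=\|T_n[f\circ Z]\|_{L^2(\nu_n)},\qquad\|f\|_n:=\big(E\|f\|_Z^2\big)^{1/2}.
$$
Note that $\|T_ng\|^2_{L^2(\nu_n)}=nE[g(X)g(X')]\le\|g\|^2_{L^2(\Wcal_n)}$, and that $\inf g\le T_ng\le\sup g$.

\begin{lemma}\label{Lem:Doubling}
For $0<t\le t'$, we have $Q_n(t)\le Q_n(t')\lesssim(t'/t)^DQ_n(t)$. Equivalently,
\begin{equation}\label{Eq:Doubling}
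	q(h)\le q(h')\lesssim(h'/h)^{2\kappa}q(h),\qquad0<h\le h'.
\end{equation}
\end{lemma}

\begin{proof}
Partition $\R^D$ into congruent cubes $S$ of diameter $t$, and let $p_S:=\Pr(X\in S|Y)$. Then $Q_n(t)\ge nE\sum_Sp_S^2$. On the other hand, $Q_n(t')\le nE\sum p_Sp_{S'}$, the sum being over the pairs of cubes within distance $t'$. Each cube belongs to $O((t'/t)^D)$ such pairs, and $2p_Sp_{S'}\le p_S^2+p_{S'}^2$.
\end{proof}

For $h=h_{n,\beta}$ we have $(h/2)^{2\beta+d}q(h/2)<1$. By \eqref{Eq:Doubling} and the right-continuity of $q$,
\begin{equation}\label{Eq:Balance}
	h^{2\beta+d}q(h)\lesssim1,\qquad\text{and}\qquad h^{2\beta+d}q(h)\ge1\quad\text{if }h<1.
\end{equation}
Together with \eqref{Eq:Doubling}, this gives \eqref{Eq:Range}.

Let $\gamma$ be the standard Gaussian measure on $\R^d$. The map $f\mapsto f\circ\Phi$ is an isometry from $L^2([0,1]^d)$ onto $L^2(\gamma)$. Let $(\chi_k,\ k\in\N_0^d)$ be the orthonormal basis that it maps to the normalised Hermite polynomials. With $|k|:=\sum_jk_j$, set
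$$
	|f|_t^2:=\sum_k(1+|k|)^t|\langle f,\chi_k\rangle|^2,\qquad t\in\R.
$$
The derivative $\partial_j$ sends the $k$-th normalised Hermite polynomial to $\sqrt{k_j}$ times the one with $k_j$ lowered by one. As all derivatives of $\phi$ are bounded, it follows that
\begin{equation}\label{Eq:GaussSobolev}
	|f|_s^2\simeq\sum_{|i|\le s}\|\partial^i(f\circ\Phi)\|^2_{L^2(\gamma)}\lesssim\|f\|^2_{H^s}.
\end{equation}
Writing $r^k:=\prod_jr_j^{k_j}$, Mehler's formula reads
\begin{equation}\label{Eq:Mehler}
	E[\chi_k(Z(x))\chi_{k'}(Z(x'))]=1_{\{k=k'\}}\,r^k(x-x').
\end{equation}
Since $\|r^k\|_{L^1}\le\max_j\|r_j\|_{L^1}$ for $k\ne0$, it implies
\begin{equation}\label{Eq:Variance}
	\textnormal{Var}\int_{\Wcal_n}f(Z(x))dx\lesssim n\|f\|_2^2.
\end{equation}

The next lemma is the key step.

\begin{lemma}\label{Lem:Diagonal}
We have $\|f\|_n^2=n\bar f^2+\sum_{k\ne0}I_k\langle f,\chi_k\rangle^2$, where $I_k\simeq q(|k|^{-1/2})$. Consequently, for all $h\in(0,1]$ and $g\in H^s$,
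\begin{gather}
	\|f^\circ\|_n\lesssim\sqrt{q(h)}\,\big(\|f\|_2+h^{-s}|f|_{-s}\big),\label{Eq:Forward}\\
	\sqrt{q(h)}\,|\langle f,g\rangle|\lesssim\|f\|_n\big(\|g\|_2+h^s\|g\|_{H^s}\big),\qquad
	\sqrt{q(h)}\,\|P_hf\|_2\lesssim\|f\|_n.\label{Eq:Inverse}
\end{gather}
\end{lemma}

\begin{proof}
Let $\mu$ be $n$ times the law of $X-X'$. By \eqref{Eq:Mehler}, the expansion holds with $I_k=\int r^kd\mu$, and $I_0=n$. Fix $k\ne0$ and put $t_k:=|k|^{-1/(2\tau)}$, so that $t_k^D=|k|^{-\kappa}$ and $Q_n(t_k)=q(|k|^{-1/2})$.

Choose $x_0>0$ such that $0\le r_j(x)\le1-c|x|^{2\tau}$ for $|x|\le x_0$. Each $r_j$ is continuous, vanishes at infinity and has a spectral density. Hence $|r_j|\le\vartheta$ on $\{|x|>x_0\}$, for some $\vartheta<1$. It follows that $0\le r^k(x)\le\exp(-c(|x|/t_k)^{2\tau})$ for $|x|\le x_0$, and that $|r^k(x)|\lesssim\vartheta^{|k|-1}(1+|x|)^{-D'}$ otherwise. As $\vartheta^{|k|-1}\lesssim t_k^{D'}$, we obtain, uniformly in $k$,
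\begin{equation}\label{Eq:Envelope}
	|r^k(x)|\lesssim(1+|x|/t_k)^{-D'},\qquad x\in\R^D.
\end{equation}
Lemma \ref{Lem:Doubling} then gives $I_k\lesssim\sum_{i\ge0}2^{-iD'}Q_n(2^it_k)\lesssim Q_n(t_k)$.

For the converse, we first claim that $\int r^k\gtrsim t_k^D$. For large $|k|$, the function $r^k$ is non-negative on $\{|x|\le x_0\}$ and at least $(1-C/|k|)^{|k|}\gtrsim1$ on $\{|x|\le t_k\}$, while the remaining part of the integral is $O(\vartheta^{|k|-1})$. For each of the finitely many other $k$, $\widehat{r^k}$ is a positive multiple of a convolution of the functions $\widehat{r_j}$. These are non-negative, and positive near the origin, so that $\widehat{r^k}(0)>0$. This proves the claim.

By \eqref{Eq:Envelope}, the Fourier transforms of the functions $r^k(t_k\,\cdot)$ are uniformly bounded and equicontinuous. Thus, for some $a>0$ and all $k\ne0$,
\begin{equation}\label{Eq:Spectral}
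	0\le\widehat{r^k}\lesssim|k|^{-\kappa}\ \text{ on }\R^D,\qquad
	\widehat{r^k}(\xi)\gtrsim|k|^{-\kappa}\ \text{ for }|\xi|\le a/t_k.
\end{equation}
Further, $\widehat\mu(\xi)=nE\big|E[e^{-i\xi\cdot X}|Y]\big|^2\ge0$. Take a Schwartz function $F\ge0$ with $F\ge1$ on the unit ball and $\widehat F$ supported in $\{|\xi|\le a\}$. Then
$$
	Q_n(t_k)\le\int F(x/t_k)d\mu(x)\lesssim t_k^D\int_{|\xi|\le a/t_k}\widehat\mu(\xi)d\xi
	\lesssim\int\widehat{r^k}(\xi)\widehat\mu(\xi)d\xi=(2\pi)^DI_k.
$$

Finally, by \eqref{Eq:Doubling}, $I_k\lesssim q(h)(1+h^{-2s}|k|^{-s})$ for $k\neq0$, which gives \eqref{Eq:Forward}. Similarly, $q(h)/I_k\lesssim1+h^{2s}|k|^s$ for all $k$. The first bound in \eqref{Eq:Inverse} follows from the Cauchy--Schwarz inequality and \eqref{Eq:GaussSobolev}. For the second, take $g=P_hf$ and use \eqref{Eq:Bernstein}.
\end{proof}

\begin{lemma}\label{Lem:Entropy}
For $h\in(0,1]$ and $\eps>0$, any ball of radius $\eps$ in $L^\infty([0,1]^d)$ can be split into at most $e^{Ch^{-d}}$ sets such that, for $f,f'$ in the same set,
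$$
	|f-f'|_{-\kappa}\lesssim\eps h^\kappa,\qquad\|(f-f')^\circ\|_n\lesssim\eps\sqrt{q(h)}.
$$
\end{lemma}

\begin{proof}
We may consider the unit ball. By H\"older's inequality and \eqref{Eq:Forward}, it suffices to achieve $|f-f'|_{-s}\lesssim h^s$. We identify $f$ with $f\circ\Phi$ and work in $L^2(\gamma)$.

The restriction of $\gamma$ to an axis-parallel cube of side $l$ satisfies the Poincar\'e inequality with constant $l^2$. Indeed, for a unimodal density $F'$ on an interval of length $l$, we have $\textnormal{Var}(g)\le l\int(g')^2F(1-F)$ and $\min(F,1-F)\le lF'$, and the inequality tensorises.

For $i\in\Z^d$, let $S_i:=i+[0,1)^d$ and $p_i:=\gamma(S_i)$. All positive powers of $(p_i)$ are summable. Given $m\ge1$, divide $S_i$ into $m_i^d$ equal cubes, where $m_i:=\lfloor mp_i^{1/(4s)}\rfloor$. Consider the functions that are polynomials of degree less than $s$ on each of these cubes, and vanish on $S_i$ if $m_i=0$. Let $\pi$ be the orthogonal projection onto this space, whose dimension is $O(m^d)$. Applying the Poincar\'e inequality $s$ times,
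$$
	\|g-\pi g\|_{L^2(S_i,\gamma)}\lesssim m^{-s}p_i^{-1/4}\Big(\sum_{|j|\le s}\|\partial^jg\|^2_{L^2(S_i,\gamma)}\Big)^{1/2}.
$$
This also holds if $m_i=0$, since then $m^{-s}p_i^{-1/4}>1$. For $\|f\|_\infty\le1$, the Cauchy--Schwarz inequality and \eqref{Eq:GaussSobolev} now give
$$
	|\langle f-\pi f,g\rangle|=|\langle f,g-\pi g\rangle|\le\sum_ip_i^{1/2}\|g-\pi g\|_{L^2(S_i,\gamma)}\lesssim m^{-s}|g|_s,
$$
that is, $|f-\pi f|_{-s}\lesssim m^{-s}$. Thus the embedding of $L^\infty$ into the Hilbert space normed by $|\cdot|_{-s}$ is within distance $O(N^{-s/d})$ of an operator of rank less than $N$, for every $N\ge1$. By Carl's inequality \cite{C81}, any operator with this property maps the unit ball into a union of $2^N$ balls of radius $O(N^{-s/d})$. Take $N=\lceil h^{-d}\rceil$.
\end{proof}

\subsection{Concentration and selection}

The field $\tilde Z$ is a Gaussian element of $L^2(\Wcal_n;\R^d)$, and by Young's inequality its covariance operator has norm at most $\max_j\|r_j\|_{L^1}$. If $F\ge0$ is $B$-Lipschitz on this space, the Gaussian concentration inequality shows that $F(\tilde Z)$ is sub-Gaussian around its mean with variance factor $O(B^2)$. In particular, its mean and its root mean square differ by $O(B)$, whence
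\begin{equation}\label{Eq:Concentration}
	\Pr\Big(\big|F(\tilde Z)-(EF(\tilde Z)^2)^{1/2}\big|>Bt\Big)\le2e^{-ct^2},\qquad t>0.
\end{equation}
Since $T_n$ is a contraction, this applies to $F(\tilde Z)=\|f\|_Z$ with $B=\|f\|_\Lip$, for every mechanism.

Next, let $N$ be a Poisson process with intensity $\lambda\le B$ with respect to a measure $\nu$, and let $g\in L^1(\nu)$ satisfy $|g|\le2B$. The formula for the Laplace functional, and the bound $e^x-1-x\le x^2$ for $|x|\le1$, yield
\begin{equation}\label{Eq:Poisson}
	E\exp\Big\{\frac1{8B}\Big(\int g\,(dN-\lambda d\nu)-\frac18\|g\|^2_{L^2(\nu)}\Big)\Big\}\le1.
\end{equation}
We combine these bounds to select from a finite net, in the tradition of Le Cam and Birg\'e, cf.~\cite{B07}.

\begin{lemma}\label{Lem:Selection}
Given $\tilde Z$, let $N$ be Poisson with intensity $\lambda\le B$ with respect to $\nu$. Let $g_0,\dots,g_J\in L^1(\nu)$ be bounded in absolute value by $B$, and be given by $B$-Lipschitz maps of $\tilde Z$ from $L^2(\Wcal_n;\R^d)$ to $L^2(\nu)$. Assume that $\int(\lambda-g_0)g_jd\nu=0$ for all $j\ge1$. Set $\delta_j^2:=E\|g_j-g_0\|^2_{L^2(\nu)}$, and let $\hat\jmath$ minimise $\|g_j\|^2_{L^2(\nu)}-2\int g_jdN$ over $1\le j\le J$. Then, with a constant depending on $B$,
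$$
	E\delta_{\hat\jmath}^2\lesssim\min_{j\ge1}\delta_j^2+\log(2J).
$$
\end{lemma}

\begin{proof}
All norms are in $L^2(\nu)$. Let $i\ge1$ minimise $\delta_j$, and set
$$
	\xi:=\max_{j\ge1}\Big\{\int(g_j-g_i)(dN-\lambda d\nu)-\frac18\|g_j-g_i\|^2\Big\}.
$$
By \eqref{Eq:Poisson} and Jensen's inequality, $E\xi\le8B\log J$. The definition of $\hat\jmath$ gives $\|g_{\hat\jmath}-g_0\|^2\le\|g_i-g_0\|^2+\|g_{\hat\jmath}-g_i\|^2/4+2\xi$, and therefore $\|g_{\hat\jmath}-g_0\|^2\le3\|g_i-g_0\|^2+4\xi$. Lastly, \eqref{Eq:Concentration} and a union bound give $E\max_j(\|g_j-g_0\|-\delta_j)^2\lesssim\log(2J)$.
\end{proof}

\subsection{Proofs of Theorem \ref{Theo:Minimax} and Corollary \ref{Cor:Examples}}\label{Sec:ProofMinimax}

Write $h=h_{n,\beta}$ and $\eps=h^\beta$.

\paragraph{Lower bound.}
Let $m:=\lceil1/h\rceil$, let $\varphi$ be the density of $\gamma$, and fix a non-zero $\psi\in C_c^\infty((0,1)^d)$. For $j\in\{0,\dots,m-1\}^d$ and a small $c_0>0$, define $f_j$ by
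$$
	f_j(\Phi(u)):=c_0m^{-\beta}(\partial_1^s\psi)(mu-j)/\varphi(u).
$$
These functions have disjoint supports in a fixed compact subset of $(0,1)^d$. They satisfy $\bar f_j=0$, $\|f_j\|_{L^1}\simeq c_0m^{-\beta-d}$ and $\|f_j\|_2\lesssim c_0m^{-\beta-d/2}$. For $\theta_j\in\{0,1\}$ and each integer $i\ge0$, we have $\|\sum_j\theta_jf_j\|_{C^i}\lesssim c_0m^{i-\beta}$. By interpolation, for small $c_0$, the functions $\rho_\theta:=L/2+\sum_j\theta_jf_j$ belong to $\Rcal_\beta(L)$ and are at least $L/4$.

Integrating by parts $s$ times and using \eqref{Eq:GaussSobolev},
$$
	|\langle f_j,g\rangle|=c_0m^{-\beta-s}\Big|\int\psi(mu-j)\,\partial_1^s(g\circ\Phi)(u)du\Big|\lesssim c_0m^{-\beta-s-d/2}|g|_s.
$$
Hence \eqref{Eq:Forward} and \eqref{Eq:Balance} give $\|f_j\|_n^2\lesssim c_0^2h^{2\beta+d}q(h)\lesssim c_0^2$. The Kullback--Leibler divergence between Poisson processes with intensities $\lambda,\lambda'$ is at most $\int(\lambda-\lambda')^2/\lambda'$. So, if $\theta,\theta'$ differ only at $j$, the divergence between $P^{(n)}_{\rho_\theta}$ and $P^{(n)}_{\rho_{\theta'}}$ is at most $4\|f_j\|_n^2/L\lesssim1$. By Assouad's lemma \cite[Theorem 2.12]{T09}, the minimax Hamming risk for $\theta$ is $\gtrsim m^d$. The minimax $L^1$-risk is then $\gtrsim m^dm^{-\beta-d}\simeq\eps$.

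If $L/2$ is replaced by $\eta(0)$, the functions $\eta^{-1}\circ\rho_\theta$ also have $C^i$-norms $\lesssim c_0m^{i-\beta}$, and thus $H^\beta$-norms $\lesssim c_0$. This proves the claim made after Theorem \ref{Theo:Posterior}.

\paragraph{Upper bound.}
We may assume that $h<1$. By the Kolmogorov--Tikhomirov bound, $\Rcal_\beta(L)$ is covered by $e^{Ch^{-d}}$ sup-norm balls of radius $\eps$. By Lemma \ref{Lem:Entropy} and \eqref{Eq:Balance}, there are then $\rho_1,\dots,\rho_J\in\Rcal_\beta(L)$, with $\log J\lesssim h^{-d}$, such that $\min_{j\ge1}\|(\rho_j-\rho_0)^\circ\|_n\lesssim h^{-d/2}$ for every ground truth $\rho_0\in\Rcal_\beta(L)$.

Apply Lemma \ref{Lem:Selection} to $Y^{(n)}$, with $g_j:=\lambda_{\rho_j}-n^{-1}\int\lambda_{\rho_j}d\nu_n$ for $j=0,\dots,J$. The Lipschitz assumption holds because $\beta\ge1$, and the orthogonality holds because $\lambda_{\rho_0}-g_0$ is constant. For $f=\rho_j-\rho_0$, by \eqref{Eq:Variance},
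$$
	\delta_j^2=\|f^\circ\|_n^2-\frac1n\textnormal{Var}\int_{\Wcal_n}f(Z(x))dx=\|f^\circ\|_n^2-O(1).
$$
Therefore $f=\rho_{\hat\jmath}-\rho_0$ satisfies $E\|f^\circ\|_n^2\lesssim h^{-d}$. By \eqref{Eq:Jackson}, \eqref{Eq:Inverse} and \eqref{Eq:Balance},
$$
	E\|f^\circ\|_2\lesssim q(h)^{-1/2}E\|f^\circ\|_n+\eps\lesssim\eps.
$$
Finally, $Y^{(n)}(\Ycal_n)/n$ has mean $\bar\rho_0$ and, by \eqref{Eq:Variance}, variance $\lesssim1/n\le1/q(h)\le\eps^2$. The estimator $\hat\rho:=\rho_{\hat\jmath}^\circ+Y^{(n)}(\Ycal_n)/n$ thus has risk $O(\eps)$.\qed

\paragraph{Proof of Corollary \ref{Cor:Examples}.}
Substituting $\min(n,m_nt^D)$ for $Q_n(t)$ in \eqref{Eq:Rate} gives \eqref{Eq:Explicit}, so we compare these two functions. In both cases, $|X-X'|\le C(n/m_n)^{1/D}$ with probability at least $1/2$. In the second, this is because $Y-X$ and $Y-X'$ are both distributed as $\sigma_nU$. Lemma \ref{Lem:Doubling} then gives $Q_n(t)\gtrsim\min(n,m_nt^D)$.

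Conversely, $Q_n\le n$ always. For any partition into cells $S_1,\dots,S_{m_n}$, discarding those of volume zero,
$$
	Q_n(t)=\sum_i\frac1{|S_i|}\int_{S_i}\int_{S_i}1_{\{|x-x'|\le t\}}dx'dx\lesssim m_nt^D.
$$
For displacements, let $v$ be the Lebesgue density of $\nu_n$. The density of $X$ given $Y=y$ is at most $C\sigma_n^{-D}/v(y)$. Splitting the integral according to whether $y$ is within distance $n^{1/D}$ of $\Wcal_n$,
$$
	Q_n(t)\le\int\min\{v(y),C(t/\sigma_n)^D\}dy\lesssim m_nt^D+n\Pr(\sigma_n|U|>n^{1/D})\lesssim m_nt^D+1.
$$
The additive constant is immaterial, since $h\to0$ and hence $q(h)\to\infty$ by \eqref{Eq:Balance}. Lastly, under \eqref{Eq:Privacy}, integration over $\{x'\in\Wcal_n:|x'-x|\le\sigma_n\}$ gives $K_n(x,\cdot)\lesssim\sigma_n^{-D}\nu_n$. The density of $X$ given $Y$ is then $O(\sigma_n^{-D})$, so that $Q_n(t)\lesssim m_nt^D$.\qed

\subsection{Proof of Theorem \ref{Theo:Posterior}}

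We follow the testing approach \cite{GvdV17}, with sieves as in \cite{vdVvZ08}. Let $V$ be a centred Gaussian element of $C([0,1]^d)$ with RKHS $\Hcal$. Let $\Ecal$ be closed, convex and symmetric, $\Bcal$ Borel, and $g\in\Hcal$. We use the following facts, cf.~\cite{B98}.
\begin{itemize}
\item[(G1)] Anderson's inequality: $\Pr(V\in v+\Ecal)\le\Pr(V\in\Ecal)$ for all $v$. Also, $\Pr(V\in\Ecal)\ge\Pr(V'\in\Ecal)$ if $V'$ is centred Gaussian and its RKHS unit ball contains that of $V$.
\item[(G2)] By the Cameron--Martin formula, $\Pr(V\in g+\Ecal)\ge e^{-\|g\|_\Hcal^2/2}\Pr(V\in\Ecal)$. Combined with the Cauchy--Schwarz inequality, the formula also gives $\Pr(V\in\Bcal)\ge e^{-\|g\|_\Hcal^2}\Pr(V+g\in\Bcal)^2$.
\item[(G3)] Borell's inequality: if $\Pr(V\in\Ecal)\ge e^{-x}$ and $R\ge\sqrt{2x}$, then $V$ lies outside $\Ecal+\{g:\|g\|_\Hcal\le R\}$ with probability at most $e^{-(R-\sqrt{2x})^2/2}$.
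\end{itemize}

Throughout, $n$ is large. By \eqref{Eq:Range}, $1/n\le h_{n,\alpha}\le n^{-c}$ uniformly in $\alpha\in[\underline\alpha,\bar\alpha]$. Let $\beta'$ be the largest element of $\Acal_n$ not exceeding $\beta$. Then $h_{n,\beta'}\le h_{n,\beta}$, so that $\eps_{n,\beta'}\le e\,\eps_{n,\beta}$, and $\|w_0\|_{H^{\beta'}}\le\|w_0\|_{H^\beta}$. All bounds below are uniform in the regularity, so we may rename $\beta'$ as $\beta$. Writing $h=h_{n,\beta}$ and $\eps=h^\beta$, we then have
$$
	\beta\in\Acal_n,\qquad h^{\beta-\kappa}\le e,\qquad\log n\le h^{-d},\qquad h^{-d/2}\le\eps\sqrt{q(h)}\lesssim h^{-d/2}.
$$
Further splitting the range of $\bar f$ into intervals of length $n^{-1/2}$, Lemma \ref{Lem:Entropy} shows that
\begin{equation}\label{Eq:Cover}
\begin{gathered}
	\text{every sup-norm ball of radius $O(\eps)$ is a union of}\\
	\text{$e^{O(h^{-d})}$ sets of $\|\cdot\|_n$-diameter $O(h^{-d/2})$.}
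\end{gathered}
\end{equation}

\paragraph{Step 1: centred small balls.}
For $\alpha\in\Acal_n$, write $\ell=h_{n,\alpha}$ and $\Ecal_\alpha:=\{w:\|w\|_\infty\le C_0\ell^\alpha,\ \|w\|_\Lip\le1\}$. We claim that, for a suitable $C_0$,
\begin{equation}\label{Eq:SmallBall}
	\Pr(W\in\Ecal_\alpha|\alpha)\ge e^{-C\ell^{-d}}.
\end{equation}
By (G1) and Condition \ref{Cond:Prior}, we may replace $W$ with a fixed multiple of $W':=\ell^{d/2}\sum_{j,l}2^{-j\alpha}\xi_{jl}\psi_{jl}$, where the $\xi_{jl}$ are independent standard normal variables. With $2^{-J}\simeq\ell$, set $b_j:=2^{(j-J)\alpha}$ for $j\le J$ and $b_j:=\sqrt{4d(j-J)}$ for $j>J$. On the event that $|\xi_{jl}|\le b_j$ for all $j,l$,
$$
	\|W'\|_\infty\lesssim\ell^{d/2}\sum_j2^{-j(\alpha-d/2)}b_j\lesssim\ell^\alpha,\qquad
	\|W'\|_\Lip\lesssim\ell^{d/2}\sum_j2^{-j(\alpha-1-d/2)}b_j\lesssim\ell^{\alpha-1}=o(1).
$$
The negative logarithm of the probability of this event is at most a multiple of $\sum_{j\le J}2^{jd}(1+J-j)+\sum_{j>J}2^{jd}e^{-2d(j-J)}\lesssim\ell^{-d}$, proving \eqref{Eq:SmallBall}.

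\paragraph{Step 2: prior mass.}
We show that, for some $C_1$,
\begin{equation}\label{Eq:PriorMass}
	\Pr(W\in\Bcal_n)\ge e^{-Ch^{-d}},\qquad
	\Bcal_n:=\big\{w:\|\eta\circ w-\rho_0\|_n\le C_1h^{-d/2},\ \|w\|_\Lip\le C_1\big\}.
\end{equation}
Since $\pi_n(\beta)\ge e^{-h^{-d}}/|\Acal_n|$, it is enough to prove this for $V$ distributed as $W$ given $\alpha=\beta$. Set $\dot\rho_0:=\eta'\circ w_0$. By \eqref{Eq:Cover}, $\Ecal_\beta$ is covered by $e^{Ch^{-d}}$ translates of the closed, convex and symmetric set
$$
	\Vcal:=\{v\in2\Ecal_\beta:\|\dot\rho_0v\|_n\le Ch^{-d/2}\}.
$$
Hence $\Pr(V\in\Vcal)\ge e^{-Ch^{-d}}$, by \eqref{Eq:SmallBall} and (G1).

We now account for the nonlinearity of the link. This requires a constant shift, because the weight $n$ of the mean in $\|\cdot\|_n$ may be much larger than $q(1)$. Let $\zeta:=h^{-d/2}q(1)^{-1/2}$. Then $n^{-1/2}h^{-d/2}\le\zeta\le\eps$. Also $\eps^2\lesssim\zeta$, since by \eqref{Eq:Doubling},
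$$
	\eps^4q(1)\lesssim h^{4\beta-2\kappa}q(h)\lesssim h^{2\beta-2\kappa-d}\lesssim h^{-d}.
$$
For $v\in\Vcal$ and $|t|\le1$, put $f_{v,t}:=\eta\circ(w_0+v+t)-\rho_0$. By Taylor's formula, $\|f_{v,t}-\dot\rho_0v\|_\infty\lesssim|t|+\eps^2$. As $|\int\dot\rho_0v|\le n^{-1/2}\|\dot\rho_0v\|_n$, we get $|\bar f_{v,0}|\lesssim\zeta$. The derivative of $t\mapsto\bar f_{v,t}$ lies between two positive constants, so this map has a root $t_v=O(\zeta)$. For $|t-t_v|\le n^{-1/2}$, using \eqref{Eq:Forward} at scale one,
$$
	\|f_{v,t}\|_n\lesssim\sqrt n\,|\bar f_{v,t}|+\|\dot\rho_0v\|_n+\sqrt{q(1)}\,\zeta\lesssim h^{-d/2},
$$
so that $w_0+v+t\in\Bcal_n$ if $C_1$ is large enough. By Fubini's theorem, there is a deterministic $t\in[-1,1]$ with $\Pr(V+w_0+t\in\Bcal_n)\ge n^{-1/2}e^{-Ch^{-d}}$. The norm of $w_0+t$ in the RKHS of $V$ is $O(h^{-d/2})$, and \eqref{Eq:PriorMass} follows from (G2).

\paragraph{Step 3: the denominator.}
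Let $D_n:=\int e^{l_n(\rho)-l_n(\rho_0)}d\Pi_n(\rho)$, and let $\Pi_n'$ be the law of $\eta\circ W$ given $W\in\Bcal_n$. By Jensen's inequality and \eqref{Eq:PriorMass},
$$
	\log D_n\ge-Ch^{-d}+\int(l_n(\rho)-l_n(\rho_0))d\Pi_n'(\rho).
$$
The intensities $\lambda_\rho$ and $\lambda_{\rho_0}$ involved lie between two positive constants. Given $Z$, the last integral therefore has mean at least $-CS$ and variance at most $CS$, where
$$
	S:=\int\|\rho-\rho_0\|_Z^2d\Pi_n'(\rho)\le2C_1^2h^{-d}+2\int\big(\|\rho-\rho_0\|_Z-\|\rho-\rho_0\|_n\big)^2d\Pi_n'(\rho).
$$
The final term has bounded expectation by \eqref{Eq:Concentration}. Chebyshev's inequality then gives $P^{(n)}_{\rho_0}(D_n<e^{-C_2h^{-d}})\to0$, for some $C_2>0$.

\paragraph{Step 4: the sieve.}
Set $A:=C_2+3$ and $\Acal_n':=\{\alpha\in\Acal_n:h_{n,\alpha}^{-d}\le Ah^{-d}\}$, so that $\pi_n(\Acal_n\setminus\Acal_n')\le|\Acal_n|e^{-(A-1)h^{-d}}$. For $\alpha\in\Acal_n'$, write $\ell=h_{n,\alpha}$ and $\Lambda:=(\ell/h)^{d/2}$. By \eqref{Eq:Doubling} and \eqref{Eq:Balance},
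\begin{equation}\label{Eq:Scales}
	\ell\gtrsim h,\qquad\Lambda\gtrsim1,\qquad q(\ell)\gtrsim q(h),\qquad
	\Lambda\ell^\alpha\lesssim h^{-d/2}q(\ell)^{-1/2}\lesssim\eps.
\end{equation}
Define
$$
	\Fcal_{n,\alpha}:=\{w_1+w_2:\|w_1\|_{\Hcal_\alpha}\le R\Lambda,\ w_2\in\Ecal_\alpha\},\qquad
	\Fcal_n:=\bigcup_{\alpha\in\Acal_n'}\Fcal_{n,\alpha}.
$$
Here $w_1$ ranges over the ball of radius $Rh^{-d/2}$ in the RKHS of $W|\alpha$. By \eqref{Eq:SmallBall} and (G3), we can fix $R$ so that $\Pr(W\notin\Fcal_{n,\alpha}|\alpha)\le e^{-Ah^{-d}}$. Hence $e^{C_2h^{-d}}\Pr(W\notin\Fcal_n)\to0$.

Consider points of this RKHS ball that are more than $2C_0\ell^\alpha$ apart in sup-norm. The corresponding translates of $\Ecal_\alpha$ are disjoint, and by (G2) each has probability at least $e^{-Ch^{-d}}$ given $\alpha$. So there are at most $e^{Ch^{-d}}$ such points. Since $\ell^\alpha\lesssim\eps$, the set $\Fcal_n$ is covered by $e^{Ch^{-d}}$ sup-norm balls of radius $O(\eps)$.

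If $\underline\alpha=\bar\alpha$, then $\Lambda=1$ and $\Fcal_n$ is uniformly bounded. In both cases of the theorem, $\eta$ is thus Lipschitz on a fixed interval containing the ranges of $w_0$ and of all $w\in\Fcal_n$. By \eqref{Eq:Cover}, the set
$$
	\Tcal_n:=\{f=\eta\circ w-\rho_0:\ w\in\Fcal_n,\ \|f\|_2>M\eps\}
$$
can be split into at most $e^{C_3h^{-d}}$ pieces of sup-norm diameter at most one and $\|\cdot\|_n$-diameter at most $C_3h^{-d/2}$. The constant $C_3$ does not depend on $M$.

\paragraph{Step 5: stability.}
The sieve need not be bounded in Lipschitz norm. We show instead that the information norm dominates the Lipschitz norm: there is $c_1>0$ such that, for all large $M$ and $n\ge n_0(M)$,
\begin{equation}\label{Eq:Stability}
	\|f\|_n\ge c_1Mh^{-d/2}(1+\|f\|_\Lip),\qquad f\in\Tcal_n.
\end{equation}
A related combination of weak stability estimates and Bernstein inequalities is used for adaptation in PDE models in \cite{GS27}.

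Let $f$ correspond to $w=w_1+w_2\in\Fcal_{n,\alpha}$, and set $v:=w-w_0$. Then $\|f\|_\Lip\lesssim1+\|v\|_\Lip$. For $\delta\in\{h,\ell\}$, put $v_\delta:=P_\delta(w_1-w_0)$. By \eqref{Eq:Scales} and $\beta>1+d/2$, we have $\Lambda\delta^\alpha\lesssim\eps\lesssim\delta^{1+d/2}$. Thus \eqref{Eq:Jackson} gives
\begin{equation}\label{Eq:Remainder}
	\|v-v_\delta\|_\Lip\lesssim1,\qquad\|v-v_h\|_2\lesssim\eps.
\end{equation}

Suppose first that $\|v\|_\infty\le1$. Then $f$ equals $v$ times a function lying between two positive constants. For large $M$, \eqref{Eq:Remainder} implies that $x:=\|v_h\|_2/\eps\gtrsim M$, and that
$$
	\|P_hf\|_2\|v_h\|_2\ge\langle f,v_h\rangle\ge c\|v_h\|_2^2-C\eps\|v_h\|_2\gtrsim\|v_h\|_2^2.
$$
By \eqref{Eq:Inverse}, $\|f\|_n\gtrsim x\eps\sqrt{q(h)}\ge xh^{-d/2}$. By \eqref{Eq:Bernstein} and \eqref{Eq:Remainder}, $1+\|f\|_\Lip\lesssim1+h^{\beta-1-d/2}x\lesssim x/M$ for large $n$. This gives \eqref{Eq:Stability}.

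Suppose now that $\|v\|_\infty>1$. By \eqref{Eq:Bernstein} and \eqref{Eq:Remainder}, $\|v\|_\Lip\lesssim1+\ell^{-1}\|v_\ell\|_\infty\lesssim\ell^{-1}\|v\|_\infty$. Hence $v$ has constant sign and $|v|\ge1/2$ on some cube of side $c\ell$ in $[0,1]^d$. Since $\eta'>0$ and $w_0$ is bounded, $f$ has constant sign and $|f|\gtrsim1$ on that cube. Apply the first bound in \eqref{Eq:Inverse} at scale $\ell$, with $g$ a fixed non-negative smooth bump rescaled to the cube. Then $|\langle f,g\rangle|\gtrsim\ell^d$ and $\|g\|_2+\ell^s\|g\|_{H^s}\lesssim\ell^{d/2}$, so that
$$
	\|f\|_n\gtrsim\sqrt{q(\ell)}\,\ell^{d/2}\gtrsim\sqrt{q(h)}\,h^{d/2}\Lambda\ge h^{-\beta}\Lambda.
$$
By the Sobolev embedding, $1+\|f\|_\Lip\lesssim\Lambda$. As $h^{d/2-\beta}\to\infty$, \eqref{Eq:Stability} follows again.

\paragraph{Step 6: tests and conclusion.}
Put $u:=c_1Mh^{-d/2}$. Pick $f_j$ in the $j$-th piece of $\Tcal_n$, and set
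$$
	g_j:=T_n[f_j\circ Z],\qquad\delta_j:=\|f_j\|_n,\qquad B_j:=1+\|\rho_0\|_\infty+\|f_j\|_\infty.
$$
By \eqref{Eq:Stability}, $\delta_j\ge u$ and $\delta_j^2/B_j\gtrsim u^2$. For large $M$, any $f$ in the same piece satisfies $\|f-f_j\|_n\le\delta_j/16$, and then $\|f-f_j\|_\Lip\le3\delta_j/u$ by \eqref{Eq:Stability}. By \eqref{Eq:Concentration}, each of the events
$$
	\Omega_j:=\{\|f_j\|_Z\ge\delta_j/2\},\qquad\Omega_f':=\{\|f-f_j\|_Z\le\delta_j/8\}
$$
has probability at least $1-2e^{-cu^2}$. Let $\Psi_j$ be the indicator that $\Omega_j$ occurs and
$$
	\int g_j\,(dY^{(n)}-\lambda_{\rho_0}d\nu_n)>\frac12\|f_j\|_Z^2.
$$
Applying \eqref{Eq:Poisson} given $Z$, with $B=B_j$, we find $E^{(n)}_{\rho_0}\Psi_j\le e^{-cu^2}$. Under $\rho_0+f$, the intensity is at most $B_j$. On $\Omega_j\cap\Omega_f'$, the conditional mean of the integral is at least $\|f_j\|_Z^2-\|f_j\|_Z\|f-f_j\|_Z\ge3\|f_j\|_Z^2/4$. Applying \eqref{Eq:Poisson} to $-g_j$ then gives $E^{(n)}_{\rho_0+f}[1-\Psi_j]\le5e^{-cu^2}$.

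With $\Psi:=\max_j\Psi_j$, Fubini's theorem shows that the expectation in Theorem \ref{Theo:Posterior} is at most
$$
	E^{(n)}_{\rho_0}\Psi+P^{(n)}_{\rho_0}\big(D_n<e^{-C_2h^{-d}}\big)+e^{C_2h^{-d}}\big(\Pr(W\notin\Fcal_n)+5e^{-cu^2}\big).
$$
Since $E^{(n)}_{\rho_0}\Psi\le e^{C_3h^{-d}-cu^2}$, this tends to zero for large $M$.\qed

\subsection{Proof of Theorem \ref{Theo:Blind}}

Set $h:=n^{-1/(2\beta+d+2\kappa)}$, $\theta:=h^{\beta+\kappa}$ and $\omega:=\beta/(\beta+\kappa)$. Then $n\theta^2=h^{-d}$, and the claimed rate is $\theta^\omega$.

With $a$ as in \eqref{Eq:Spectral}, choose a centred ball $\B\subset\R^D$ of radius at most $a/2$ on which $|\widehat G|\ge1/2$ for all $G\in\Gcal_p(L)$. This is possible since $|1-\widehat G(\xi)|\le L^{1/p}|\xi|$. Fix a law $G_*$ with $\widehat G_*$ supported in $\B$, and a centred ball $\B'\subset\B$ on which $|\widehat G_*|\ge1/2$. We displace each report by a further independent draw from $G_*$. By Jensen's inequality, this randomisation can be averaged out of the final estimator. Given $Z$, the resulting process is Poisson with Lebesgue intensity
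$$
	g_{\rho,G}:=G_**G*(1_{\Wcal_n}\,\rho\circ Z)\le L.
$$

\paragraph{Step 1: the averaged distance.}
For two pairs $(\rho,G)$ and $(\rho_0,G_0)$ in $\Rcal_\beta(L)\times\Gcal_p(L)$, set $F_\xi:=\widehat G(\xi)\rho-\widehat G_0(\xi)\rho_0$. By Plancherel's theorem and \eqref{Eq:Mehler},
$$
	\delta^2:=E\|g_{\rho,G}-g_{\rho_0,G_0}\|^2_{L^2(\R^D)}
	=(2\pi)^{-D}\int_\B|\widehat G_*(\xi)|^2\sum_kS_k(\xi)|\langle F_\xi,\chi_k\rangle|^2d\xi,
$$
where $S_0:=|\widehat{1_{\Wcal_n}}|^2$ and $S_k:=(2\pi)^{-D}\widehat{r^k}*S_0$ for $k\ne0$. We have $\int S_0=(2\pi)^Dn$. As $\Wcal_n$ is a cube of side at least one, scaling gives $\int_{|\xi|\le a/2}S_0\gtrsim n$. By \eqref{Eq:Spectral}, $S_k\simeq n|k|^{-\kappa}$ on $\B$ for $k\neq0$, and therefore
\begin{equation}\label{Eq:BlindDistance}
	\Delta^2:=\int_{\B'}|F_\xi^\circ|_{-\kappa}^2d\xi\ \lesssim\ \frac{\delta^2}n\ \lesssim\ |\rho-\rho_0|_{-\kappa}^2+\sup_\B|\widehat G-\widehat G_0|^2.
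\end{equation}

\paragraph{Step 2: stability.}
We claim that
\begin{equation}\label{Eq:BlindStability}
	\|\rho^\circ-\rho_0^\circ\|_2\lesssim\Delta^\omega.
\end{equation}
For $t\in(0,1]$, H\"older's inequality, \eqref{Eq:GaussSobolev} and \eqref{Eq:Bernstein} give $|P_tf|_\kappa\lesssim t^{-\kappa}\|P_tf\|_2$. By duality, $\|P_tf\|_2\lesssim t^{-\kappa}|f|_{-\kappa}$. Using \eqref{Eq:Jackson} and optimising over $t$, we obtain, also for complex-valued $f$,
\begin{equation}\label{Eq:Interpolation}
	\|f\|_2\lesssim|f|_{-\kappa}^\omega\qquad\text{whenever }\|f\|_{C^\beta}\lesssim1.
\end{equation}

The ratio $v:=\widehat G/\widehat G_0$ is uniformly bounded in $C^p(\B')$, and $v(0)=1$. Let $v_*$ be its average over $\B'$. Since $|\widehat G_0|\ge1/2$, orthogonality gives
$$
	|\B'|\,|v_*\rho^\circ-\rho_0^\circ|_{-\kappa}^2+\|v-v_*\|^2_{L^2(\B')}|\rho^\circ|^2_{-\kappa}
	=\int_{\B'}|v(\xi)\rho^\circ-\rho_0^\circ|^2_{-\kappa}d\xi\le4\Delta^2.
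$$
The bound on the first term and \eqref{Eq:Interpolation} yield $\|v_*\rho^\circ-\rho_0^\circ\|_2\lesssim\Delta^\omega$. It remains to remove the factor $v_*$. The Gagliardo--Nirenberg inequality on $\B'$ states that $\|g\|_\infty\lesssim\|g\|_{L^2}^{2p/(2p+D)}\|g\|_{C^p}^{D/(2p+D)}$. Since $p\ge\beta\tau$, we have $2p/(2p+D)\ge\omega$, and hence $|1-v_*|=|v(0)-v_*|\lesssim\|v-v_*\|^\omega_{L^2(\B')}$. Using \eqref{Eq:Interpolation} once more,
$$
	|1-v_*|\,\|\rho^\circ\|_2\lesssim\big(\|v-v_*\|_{L^2(\B')}|\rho^\circ|_{-\kappa}\big)^\omega\lesssim\Delta^\omega.
$$
The triangle inequality now gives \eqref{Eq:BlindStability}.

\paragraph{Step 3: the estimator.}
By the Kolmogorov--Tikhomirov bound and Lemma \ref{Lem:Entropy} with $\eps=h^\beta$, the set $\Rcal_\beta(L)$ contains an $O(\theta)$-net for $|\cdot|_{-\kappa}$ with at most $e^{Ch^{-d}}$ elements. The functions $\widehat G$, $G\in\Gcal_p(L)$, are bounded in $C^p(\B)$, so they contain a sup-norm $\theta$-net with at most $\exp(C\theta^{-D/p})$ elements. This is at most $e^{Ch^{-d}}$, because $p\ge(\beta+\kappa)D/d$.

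Let $(\rho_j,G_j)$, $1\le j\le J$, enumerate the product of the two nets, and let $(\rho_0,G_0)$ be the ground truth. Apply Lemma \ref{Lem:Selection} with $g_j:=g_{\rho_j,G_j}$ and $\nu$ the Lebesgue measure. By the upper bound in \eqref{Eq:BlindDistance}, $E\delta_{\hat\jmath}^2\lesssim n\theta^2$. The lower bound in \eqref{Eq:BlindDistance}, \eqref{Eq:BlindStability} and Jensen's inequality then give $E\|\rho_{\hat\jmath}^\circ-\rho_0^\circ\|_2\lesssim\theta^\omega$. As before, $Y^{(n)}(\R^D)/n$ estimates $\bar\rho_0$ with error $O(n^{-1/2})$. The estimator $\hat\rho_n:=\rho_{\hat\jmath}^\circ+Y^{(n)}(\R^D)/n$ therefore attains the claimed rate.\qed

\end{document}
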